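# Uniform limits of feedback linearizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods for feedback linearization assume that the plant is linearizable. Noisy samples determine its vector fields at best up to a small uniform error, so they can only test whether the plant is a uniform limit of linearizable systems. For smooth control-affine systems with $m$ independent inputs and $n\ge 2m+1$ states, we characterize these limits locally in two cases. The first, for $m\ge2$, is an equilibrium whose linear approximation is controllable with all controllability indices at least two. The second, for any $m$, is a state that no input can turn into an equilibrium. In both cases, a system is a uniform limit of exactly feedback linearizable systems, on a fixed neighborhood, if and only if its input distribution is involutive. All the higher Lie bracket conditions disappear. We also show that exact linearizability does pass to the limit when the transformations have bounded condition number, and at linearly controllable equilibria of systems with one input and three states.

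## I. Introduction

Feedback linearization reduces a nonlinear system to chains of integrators. It is possible exactly when a sequence of distributions, built from iterated Lie brackets, satisfies rank and involutivity conditions [1], [2]. These conditions are restrictive, and they involve high-order derivatives of the model. When only measurements are available, it is natural to ask which of them can be detected. This paper shows that in broad circumstances only the first involutivity condition can.

*Related work.* De Persis, Gadginmath, Pasqualetti and Tesi [3] obtain the linearizing transformation from the null space of a data matrix. They assume exact data, a linearizable plant, and a dictionary containing the solution. They point out that noise and large dictionaries may cause overfitting, and leave this issue open. Neural methods minimize related residuals, again assuming that a solution exists [4].

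For non-involutive systems, approximate linearization has been pursued through Taylor expansions at a point [5] and through least-squares and homotopy methods [6], [7]. A recent quantitative treatment is [8]. These results guarantee a small error when the domain, or a measure of the involutivity defect, is small. Here both are fixed and the error tends to zero. Known results on weaker notions of exact equivalence point the other way. Dynamic feedback linearizability is not generic in the smooth topology [9], and linearization by a homeomorphism implies smooth linearization at generic points [10].

Our construction draws on the corrugations of Nash and Kuiper, on Gromov's convex integration [11], and on near-identity averaging transformations [12]. One step uses the Bessel-function corrugation familiar from isometric embeddings [13].

*Contribution.* Theorem 1 characterizes the local uniform limits of linearizable systems when $n\ge 2m+1$, at non-equilibrium states and, if $m\ge2$, at linearly controllable equilibria with all indices at least two. Theorem 2 gives the approximation on arbitrary compact sets for a multi-input normal form. As a consequence, for these plants with involutive input distribution, no amount of data refutes linearizability if the fitting tolerance exceeds the noise level (Corollary 1). Theorems 3 and 4 identify two situations in which approximate linearizability implies exact linearizability. Equilibria of single-input systems with $n\ge4$ are not settled here.

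*Notation and definitions.* Maps are smooth unless stated otherwise. Periodic means $2\pi$-periodic in each angular variable, and $\langle\cdot\rangle$ is the mean over a period. A cutoff is a smooth function with values in $[0,1]$. A coordinate transformation is a diffeomorphism onto an open set; in particular, it is injective.

## II. Problem setting

### A. Feedback linearization problem

Consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m. \tag{1}$$
We call (1) *linearizable on* a set $\mathcal D$ if, on a neighborhood of $\mathcal D$, there are a coordinate transformation $\tau$ and functions $\delta,\gamma$, with $\gamma$ nonsingular, such that
$$D\tau(x)\,(f(x)+g(x)u)=A_c\tau(x)+B_c(\delta(x)+\gamma(x)u)\quad\text{for all }u. \tag{2}$$
Here $(A_c,B_c)$ is a Brunovsky pair, made of $m$ chains of integrators of lengths $r_1,\dots,r_m$.

Let $G_k=\operatorname{span}\{\operatorname{ad}_f^jg_i:\ j\le k,\ i\le m\}$. If $g(x^0)$ has rank $m$, then (1) is linearizable near $x^0$ if and only if, near $x^0$, all the $G_k$ have constant rank and are involutive, and $G_{n-1}$ has rank $n$ [2, Theorem 5.2.3].

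### B. Objective of the paper and assumptions

We call (1) *approximately linearizable on* a compact set $\mathcal D$ if, for every $\varepsilon>0$, some system $(\tilde f,\tilde g)$ is linearizable on $\mathcal D$ and satisfies
$$\sup_{\mathcal D}\big(|\tilde f-f|+|\tilde g-g|\big)\le\varepsilon. \tag{3}$$
We call it approximately linearizable *near* $x^0$ if this holds on some closed ball centered at $x^0$. The ball does not depend on $\varepsilon$. Our objective is to characterize this property. The following assumption is in force throughout.

**Assumption 1.** The matrix $g(x)$ has rank $m$ on the region considered, and $n\ge 2m+1$.

For $n=2m$, involutivity of $G_0$ and full rank of $G_1$ already give exact linearizability. The higher conditions become restrictive from $n=2m+1$ on.

Approximate linearizability is preserved by uniform limits, changes of coordinates and invertible feedback. On compact subsets of the interior of $\mathcal D$, this remains true for $C^1$ coordinates and continuous feedback, since these can be approximated by smooth ones.

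If $G_0$ is involutive, Frobenius' theorem and a feedback bring (1) locally to the form
$$\dot z=F(z,s),\qquad \dot s=u,\qquad z\in\mathbb R^N,\ s\in\mathbb R^m,\ N=n-m, \tag{4}$$
with $x^0$ at the origin. We call a map $F$, defined on $\mathbb R^n$ or on an open box, *approximable* if (4) is approximately linearizable on every compact subset of its domain. Since compact sets can be treated one at a time, we may modify $F$ outside a given one.

## III. Main results

**Theorem 1 (Uniform limits of linearizable systems).** *Let Assumption 1 hold, together with one of the following conditions:*

*(i) $m\ge2$, $f(x^0)=0$, and the pair $(A,B)=(Df(x^0),g(x^0))$ is controllable with $\operatorname{rank}[B\ \ AB]=2m$;*

*(ii) $f(x^0)\notin\operatorname{im}g(x^0)$.*

*Then (1) is approximately linearizable near $x^0$ if and only if $G_0$ is involutive near $x^0$.*

The proof is completed in Section III-D. Its main device is a rapidly oscillating change of the variable $z$ that depends on $s$. Such a change alters the drift substantially and the input vector fields only slightly.

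### A. Oscillating changes of coordinates

A *cell field* is a map $V(\theta,z,s)\in\mathbb R^N$ that is periodic in $\theta\in\mathbb R^N$. We regard it as a vector field in $\theta$, with $(z,s)$ as parameters. Thus $F$ is a constant cell field. For $\ell>0$, set $V^\ell(z,s)=V(z/\ell,z,s)$.

A *cell map* is a map $\Psi=\theta+\Phi(\theta,z,s)$, with $\Phi$ periodic, that is a diffeomorphism in $\theta$ for every $(z,s)$. Write $\Psi^*V=(D_\theta\Psi)^{-1}V(\Psi,z,s)$.

**Lemma 1.** *Suppose that, for every compact $K$ and every $\varepsilon>0$, there are a cell map $\Psi$ and a cell field $V$ such that $|\Psi^*V-F|\le\varepsilon$ on $\mathbb R^N\times K$ and every $V^\ell$ is approximable. Then $F$ is approximable.*

*Proof.* Let $K$ be a compact box and put
$$T(z,s)=\big(z+\ell\,\Phi(z/\ell,z,s),\ s\big).$$
The $z$-block of $DT$ is $D_\theta\Psi+O(\ell)$. For small $\ell$ it has a uniformly bounded inverse on $K$.

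With the parameters frozen, $z\mapsto\ell\Psi(z/\ell)$ is bi-Lipschitz, uniformly in $\ell$ and in the parameters. Changing the parameter from $z$ to $z'$ changes its value by $O(\ell|z-z'|)$. Hence $T$ is injective on $K$ for small $\ell$.

Pull back the system $\dot z=V^\ell$, $\dot s=u$ by $T$. The resulting drift is $(\Psi^*V,0)+O(\ell)$, evaluated at $\theta=z/\ell$. The input fields are $\partial_{s_i}+O(\ell)$. This system is approximately linearizable on compact subsets of the interior of $K$, and it lies within $\varepsilon+O(\ell)$ of (4). ∎

A coordinate whose velocity does not vanish can serve as a *clock* for the oscillations.

**Lemma 2.** *Let the cell field $V$ depend on $\theta$ only through $\theta_i$. Suppose that $V_i\neq0$ for $(z,s)$ in an open set $O$, and that $V$ is independent of $\theta$ outside a closed set contained in $O$. Put*
$$\bar V=\frac{\langle V/V_i\rangle}{\langle 1/V_i\rangle}\ \text{ on }O,\qquad \bar V=V\ \text{ elsewhere}. \tag{5}$$
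*If every $V^\ell$ is approximable, so is $\bar V$.*

*Proof.* Consider $\theta\mapsto\theta+\int_0^{\theta_i}(\bar V-V)/V_i$, extended by the identity outside $O$. The integrand has mean zero, and the $i$-th component of the map has derivative $\bar V_i/V_i>0$. So this is a cell map, and it sends $V$ to $\bar V$. Apply Lemma 1 to its inverse. ∎

The next lemma uses a clock $\zeta$ to remove the dependence on $s$ from one equation. A second coordinate $\xi$ is swept rapidly back and forth. The dependence on $s$ is then encoded in the time spent at each position.

**Lemma 3.** *Let $\xi,\zeta,z_j$ be three distinct components of $z$. Let $I\subset\mathbb R$ be a finite union of open intervals, with $F_\zeta\ne0$ whenever $\xi\in I$. Suppose that $F_j=a(z)+q(z,s)$, where $a$ is independent of $\xi$, $q$ is bounded for bounded $\xi$, and $q=q_0(\xi)$ for $\xi$ outside a compact subset of $I$.*

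*Then $F$ is approximable provided that every $F'$ with the following properties is approximable:*

- *$F'=F$ for $\xi$ outside a compact subset of $I$;*
- *$F'_\zeta\neq0$ whenever $\xi\in I$;*
- *$F'_j=a(z)+p(\xi)$ for some function $p$.*

*If $q_0(\xi)=\xi$, one may require $p$ to have finitely many zeros. If $\inf q>0$, one may require $p>0$.*

*Proof.* Choose $J\subset J'\subset I$, each consisting of one nondegenerate compact interval per component of $I$. Choose them so that $q=q_0$ off $J$, and so that there is a cutoff $\chi(\xi)$ supported in $J'$ and equal to $1$ on $J$. Take nonzero constants $M_-<M_+$ with $M_-\le q\le M_+$ for $\xi\in J'$.

Let $p=q_0$ off $J$. In each component of $J$, let $p$ equal $M_-$ on one subinterval and $M_+$ on another. The additional requirements on $p$ can be met by this choice.

Choose three disjoint arcs $\mathcal A_0,\mathcal A_-,\mathcal A_+$ of the circle. Choose a periodic family $\rho_\theta$ of diffeomorphisms of $\mathbb R$, equal to the identity outside a compact set $J''$ with $J'\subset J''\subset I$, such that
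$$\rho_\theta=\mathrm{id}\ \ (\theta\in \mathcal A_0),\qquad p\circ\rho_\theta=M_\pm\text{ on }J'\ \ (\theta\in \mathcal A_\pm).$$
Such a family exists because increasing diffeomorphisms form a convex set. Let $\varphi_0,\varphi_\pm\ge0$ have mean one and support in these arcs, and put
$$w_0=(1-\chi)\varphi_0+\chi\,\frac{(q-M_-)\varphi_++(M_+-q)\varphi_-}{M_+-M_-}.$$
Then $w_0\ge0$, $\langle w_0\rangle=1$ and $\langle w_0\,p(\rho_\theta(\xi))\rangle=q$.

Let $w=1+(1-\varepsilon)\tilde\chi(\xi)(w_0-1)$, where the cutoff $\tilde\chi$ has compact support in $I$ and equals $1$ on $J''$. Then $w>0$, $\langle w\rangle=1$ and $\langle w\,p(\rho_\theta(\xi))\rangle=q+O(\varepsilon)$.

With $\theta=\theta_\zeta$, define
$$V_\zeta=F_\zeta/w,\qquad V_j=a+p(\rho_\theta(\xi)),$$
and let the other components of $V$ be those of $F$. By (5), $\bar V=F+O(\varepsilon)$. After replacing the coordinate $\xi$ by $\rho_{\zeta/\ell}(\xi)$, the map $V^\ell$ has the three listed properties. Apply Lemma 2 and let $\varepsilon\to0$. ∎

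### B. Multi-input systems with a clock

In this subsection and the next, $m\ge2$. Put $r=N-m+1\ge2$, and write $y=z_{r-1}$, $\xi=z_r$, $\zeta=z_{r+1}$. Any $F$ can be written as
$$\dot z_j=z_{j+1}+R_j(z,s)\quad(j\le r-1),\qquad (\dot z_r,\dots,\dot z_N)=\Lambda(z,s)\in\mathbb R^m. \tag{6}$$

**Proposition 1.** *Let $I$ be a finite union of open intervals. Suppose that*

*(a) $R=0$ for $\xi$ outside a compact subset of $I$;*

*(b) $F_\zeta\neq0$ whenever $\xi\in I$;*

*(c) either $0\in I$, or $\Lambda=s$ for $\xi$ near $0$.*

*Then $F$ is approximable.*

*Proof. Step 1: completing the chain.* Treat $j=1,\dots,r-2$ in order. Cut off $R_j$ to make it bounded, and apply Lemma 3 with $a=z_{j+1}$ and $q_0=0$. Then take $z_{j+1}+p(\xi)$ as the new coordinate $z_{j+1}$. This gives $R_j=0$ and preserves both the earlier equations and (a)–(c).

For $j=r-1$, cut off $R_j$ and apply Lemma 3 with $a=0$ and $q_0=\xi$. We are reduced to systems satisfying (b), (c) and
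$$\dot z_j=z_{j+1}\quad(j\le r-2),\qquad \dot y=p(\xi). \tag{7}$$
Here $p$ has finitely many zeros. All of them lie in $I$, except possibly $0$.

*Step 2: making $\Lambda$ independent of $s$ near the zeros in $I$.* Let the cutoff $\chi$ have compact support in $I$ and equal $1$ near these zeros. For small $\varepsilon$, put $\rho_\theta(\xi)=\xi+\varepsilon\chi(\xi)\sin\theta$, with $\theta=\theta_\zeta$.

Let the cutoff $\beta_\omega$ equal $1$ near these zeros and vanish at distance greater than $\omega$ from them. Set $\beta=\beta_\omega(\rho_\theta(\xi))$. For fixed $\varepsilon$, the measure of $\{\theta\in[0,2\pi]:\beta\ne0\}$ tends to zero with $\omega$, uniformly in $\xi$.

Define $V$ from $F$ by the replacements
$$p(\xi)\ \to\ p(\rho_\theta(\xi)),\qquad \Lambda\ \to\ (1-\beta)\Lambda+\beta\operatorname{sign}(F_\zeta)\,e_2,$$
where $e_2$ is the direction of $\zeta$. Then $V_\zeta\ne0$ for $\xi\in I$. On compact sets, $\bar V$ is arbitrarily close to $F$ if first $\varepsilon$ and then $\omega$ are chosen small.

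In the coordinate $\rho_{\zeta/\ell}(\xi)$, the system $V^\ell$ again satisfies (7), and its $\Lambda$ is independent of $s$ near the zeros in $I$. By Lemma 2, we may assume that $F$ itself has this property.

*Step 3: making $s\mapsto\Lambda$ a diffeomorphism.* Replace $\Lambda$ by $\Lambda+\varepsilon s$, a small change on compact sets. By Step 2 and (c), we can write
$$\Lambda=\mu(\xi)s+E(z,s),$$
where $\mu\ge\varepsilon$ and $D_sE=0$ for $\xi$ near every zero of $p$. Cutting off $E(z,s)-E(z,0)$, we may also assume $\|D_sE\|\le C$ everywhere.

The Bessel function $J_0(t)=\langle e^{\mathrm it\cos\theta}\rangle$ decreases from $1$ to $0$ on an interval $[0,t_0]$. Fix $t_*<t_0$ close to $t_0$. Choose $t(\xi)\in[0,t_*]$ equal to $0$ near the zeros of $p$ and equal to $t_*$ wherever $D_sE\ne0$.

For $k=1,\dots,m-1$, let the matrix $\Gamma_k(\theta,\xi)$ multiply $s_k+\mathrm is_{k+1}$ by
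$$e^{\mathrm it(\xi)\cos\theta}/J_0(t(\xi))$$
and fix the other components of $s$. Its mean is the identity. Where $p\ne0$, the coordinate $y$ is a clock whose velocity does not depend on $\theta$. Applying Lemma 2 successively $m-1$ times reduces the problem to
$$\Lambda=\mu\,\Gamma s+E,\qquad \Gamma=\Gamma_1(y/\ell_1,\xi)\cdots\Gamma_{m-1}(y/\ell_{m-1},\xi).$$

Where $t=t_*$, the matrix $\Gamma_k^{-1}$ has norm at most one. It lies within $J_0(t_*)$ of the projection that deletes components $k$ and $k+1$. The product of these projections is zero, so $\|\Gamma^{-1}\|\le(m-1)J_0(t_*)$.

Take $t_*$ so that $(m-1)J_0(t_*)C/\varepsilon\le1/2$. Then $s\mapsto\Lambda$ is a diffeomorphism of $\mathbb R^m$ where $t=t_*$, by the contraction principle. Elsewhere it is affine and invertible.

*Step 4: the linearizable system.* Replace $\dot y=p(\xi)$ by $\dot y=p(\xi)+\varepsilon'\zeta$, with $\varepsilon'>0$ arbitrarily small. The functions
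$$z_1,\dots,z_{r-1},\quad p(\xi)+\varepsilon'\zeta,\quad \xi,\ z_{r+2},\dots,z_N$$
are global coordinates on $\mathbb R^N$. The velocities of the last $m$ of them are an invertible $z$-dependent matrix times $\Lambda$. By Step 3, adjoining these velocities gives global coordinates on $\mathbb R^n$. They satisfy (2), with chains of lengths $r+1,2,\dots,2$. ∎

### C. Creating a clock

Near a controllable equilibrium, no function increases along all trajectories. We therefore create a clock only in thin layers, and move the nonlinearity into those layers.

**Theorem 2 (Approximation on arbitrary compact sets).** *Let $m\ge2$ and $N\ge m+1$. In (6), let $\Lambda=s$, and let $R$ be any continuous function with $R(z,0)=0$. Then (4) is approximately linearizable on every compact subset of $\mathbb R^n$.*

*Proof.* By uniform approximation, we may assume that $R$ is smooth, has compact support, and vanishes near $s=0$.

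*Step 1: reduction to the case where, for some $\sigma>0$,*
$$R=0\quad\text{whenever}\quad\min(|\xi|,|s_1|,|s_2|)\le\sigma. \tag{8}$$

Let $\vartheta=(\theta_r,\dots,\theta_N)\in\mathbb R^m$ and
$$\Theta(\vartheta)=\vartheta+(e_1+e_2)\sum_{i=1}^m2^{-i}\sin\vartheta_i .$$
This map has bounded displacement and Jacobian determinant at least $1/4$, so it is a diffeomorphism.

The sum is nonconstant on every line $\vartheta+ts$ with $s\ne0$. Indeed, the amplitude of its first nonconstant term exceeds the sum of all later amplitudes. Since the sum is also bounded, $\Theta_1$ and $\Theta_2$ are nonconstant on the line. Hence the analytic function
$$\Delta(\vartheta,s)=\sin\Theta_1(\vartheta)\cdot(D\Theta(\vartheta)s)_1\cdot(D\Theta(\vartheta)s)_2$$
has isolated zeros along it.

Let $\beta=\beta_0(\Delta/\omega)$, where $\beta_0$ is an even, compactly supported cutoff, equal to $1$ near $0$ and nonincreasing on $[0,\infty)$. Put
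$$\bar\beta=\int_0^1\beta(\vartheta+ts,s)\,dt,\qquad \eta=\int_0^1(1-t)\beta(\vartheta+ts,s)\,dt .$$
Integration by parts gives $D_\vartheta\eta\cdot s=\bar\beta-\beta$. By dominated convergence and Dini's theorem, $R\bar\beta\to0$ uniformly as $\omega\to0$.

Consider the cell map $\Psi$ given by $\theta_j\mapsto\theta_j+R_j\eta$ for $j<r$, and $\vartheta\mapsto\Theta(\vartheta)$. It sends $F$ to the field whose value at the image point has components
$$z_{j+1}+R_j(1-\beta)+R_j\bar\beta\quad(j<r),\qquad D\Theta(\vartheta)s .$$
Define $V$ by omitting the terms $R_j\bar\beta$. Then $|\Psi^*V-F|=|R\bar\beta|$.

In $V^\ell$ we have $\Theta(\vartheta)=(z_r,\dots,z_N)/\ell$. Take $s'=D\Theta(\vartheta)s$ as the new variable $s$. We obtain (6) with $\Lambda=s'$ and a compactly supported remainder that vanishes when $|\sin(\xi/\ell)s_1's_2'|$ is small. This remainder satisfies (8), so Lemma 1 gives the reduction.

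*Step 2: moving the remainder into layers.* Assume (8). Modulo $2\pi$, let
$$L_-=(-\tfrac1{16},\tfrac1{16}),\qquad L_+=\pi+L_- .$$
Let $\varphi_\pm$ be periodic, with mean one and support inside $L_\pm$. Apply the cell map
$$\theta_j\mapsto\theta_j+\frac{R_j}{s_1}\int_0^{\theta_\xi}(\varphi_\pm-1)\qquad(j<r),$$
where the sign is that of $s_2$. It is smooth by (8). It sends $F$ to the field with components
$$z_{j+1}+R_j\varphi_\pm(\theta_\xi)\quad(j<r),\qquad s. \tag{9}$$

*Step 3: making $\zeta$ a clock in the layers.* For $s_2>-\sigma$, the remainder in (9) vanishes on the strip $|\theta_\xi|<1$. There the field is constant, with
$$(\dot\theta_y,\dot\theta_\xi,\dot\theta_\zeta)=(\xi,s_1,s_2).$$
For $\xi\ne0$, put
$$\psi=\theta_\xi+\tfrac14\sin\theta_y,\qquad \nu=\dot\psi=s_1+\tfrac14\xi\cos\theta_y,$$
$$H=-\frac{\psi\nu}{\langle\nu^2\rangle}+\frac1\xi\int_0^{\theta_y}\Big(\frac{\nu^2}{\langle\nu^2\rangle}-1\Big),$$
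where $\langle\nu^2\rangle=s_1^2+\xi^2/32$. The function $H$ is periodic in $\theta_y$. Along the constant field,
$$\dot H=-1+\psi\,\frac{\xi^2\sin\theta_y}{4\langle\nu^2\rangle}\le-\frac12\qquad\text{if }|\psi|\le\tfrac1{16}. \tag{10}$$

Choose three auxiliary functions:

- a cutoff $\chi(\theta_\xi)$ supported in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$, with $|\chi'|\le3$;
- a function $c(\xi,s_2)\ge0$ supported in $\{|\xi|\ge\sigma/2,\ s_2\ge-\sigma/2\}$, with $c>2s_2$ for $|\xi|\ge3\sigma/4$;
- a cutoff $\alpha(\xi,s_2)$ supported in $\{|\xi|>\sigma/4,\ s_2>-\sigma\}$ and equal to $1$ on the support of $c$.

Apply the following map on the strip, extended periodically:
$$\theta_\xi\mapsto\theta_\xi+\tfrac14\alpha\chi(\theta_\xi)\sin\theta_y,\qquad \theta_\zeta\mapsto\theta_\zeta+c\,\chi(\theta_\xi)H .$$
It is triangular and increasing in $\theta_\xi$, so it is a cell map. It preserves the strip and leaves the first $r-1$ components of (9) unchanged.

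Suppose $|\xi|\ge3\sigma/4$. We claim that the new $\zeta$-component is negative on $L_-$. If $c=0$, it equals $s_2<0$. If $c>0$, then $\alpha=1$, and on the preimage of $L_-$ we have $\chi=1$ and $|\psi|<1/16$. By (10), the component is then at most $s_2-c/2<0$.

Repeat the construction on the disjoint strip $|\theta_\xi-\pi|<1$, reversing the signs of $\theta_\zeta$ and $s_2$. This makes the $\zeta$-component positive on $L_+$ for $|\xi|\ge3\sigma/4$.

The resulting cell field $V$ is the image of $F$ under a cell map. Take $C$ with $|\xi|<C$ on the support of $R$. Every $V^\ell$ satisfies (a) and (b) of Proposition 1 with
$$I=\{\xi:\ 3\sigma/4<|\xi|<C,\ \ \xi/\ell\in L_-\cup L_+\}.$$
It also satisfies (c), because its last $m$ components equal $s$ for $|\xi|\le\sigma/4$. Proposition 1 and Lemma 1 complete the proof. ∎

**Example 1 (A limit that is not even dynamically linearizable).** Consider
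$$\dot z_1=z_2+s_1^2+s_2^2,\qquad \dot z_2=s_1,\qquad \dot z_3=s_2,\qquad \dot s=u .$$
The distribution $G_1$ is nowhere involutive. The admissible velocities $\dot z$ form a paraboloid containing no line, so the ruled-manifold criterion [9] excludes dynamic feedback linearization as well. By Theorem 2, on every compact subset of $\mathbb R^5$ this system is a uniform limit of static feedback linearizable systems.

### D. Proof of Theorem 1

*Necessity.* Near $x^0$, we may assume that the first $m$ rows of $g$ are invertible. Normalize these rows to the identity by feedback, both for (1) and for the approximating systems. The normalized input fields of each approximating system commute, since they span an involutive distribution.

By Gronwall's inequality, their flows converge to the flows of the normalized fields of (1). These flows therefore commute, and $G_0$ is involutive.

*Sufficiency in case (i).* Use the form (4), and let $A_1=D_zF(0)$ and $B_1=D_sF(0)$. The hypotheses say that $(A_1,B_1)$ is controllable and $\operatorname{rank}B_1=m$. Let $k_1\ge\dots\ge k_m\ge1$ be its controllability indices.

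By Rosenbrock's theorem [14], feedback can assign any invariant polynomials whose degrees $d_1\ge\dots\ge d_m$ sum to $N$ and satisfy $\sum_{i\le j}d_i\ge\sum_{i\le j}k_i$ for all $j$. The polynomials $\lambda^r,\lambda,\dots,\lambda$ qualify. So, in suitable linear coordinates, $A_1+B_1K_0=S$ for some $K_0$, where
$$Sz=(z_2,\dots,z_r,0,\dots,0).$$
Controllability gives $\operatorname{rank}[S\ \ B_1]=N$. Thus the last $m$ rows of $B_1$ are invertible.

Choose $K_1$ with $A_1+B_1K_1$ Hurwitz, and consider
$$\dot z=F\big(z,K_1z+(K_0-K_1)w\big),\qquad \dot w=Sw .$$
Its center subspace is $\{z=w\}$. The center manifold theorem [2, Appendix B] gives a locally invariant $C^2$ graph $z=\pi(w)$, with $\pi(0)=0$ and $D\pi(0)=I$. Invariance means that
$$D\pi(w)Sw=F(\pi(w),k(w)),\qquad k(w)=K_1\pi(w)+(K_0-K_1)w .$$

Let $s'$ consist of the last $m$ components of $D\pi(w)^{-1}F(\pi(w),s)$. Then $(w,s')$ are local $C^1$ coordinates for (4), and $s'=0$ exactly when $s=k(w)$. After a continuous feedback, the system has the form (4), (6), with $\Lambda=s'$ and $R(w,0)=0$. Extend $R$ by a cutoff and apply Theorem 2.

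*Sufficiency in case (ii).* Here $F(0)\neq0$. Choose linear coordinates with $F(0)=(1,\dots,1)$. Modify $F$ outside a small neighborhood of the origin so that its components lie in $[\frac12,2]$ and equal $1$ outside a compact set.

If $m\ge2$, cut off $R$ in (6) and apply Proposition 1 with $I=\mathbb R$. The case $m=1$ is proved in Section VI-A. ∎

**Remark 1 (Adding integrators).** Consider any system $\dot z=F(z,v)$ with $m\ge2$ inputs and more than $m$ states. Suppose that its linear approximation at an equilibrium is controllable, with input matrix of rank $m$. Adding one integrator to each input produces the form (4), which is approximately linearizable near the equilibrium by Theorem 1. No bracket condition is needed.

## IV. Discussion

### A. Single-input systems at an equilibrium

The hypothesis $m\ge2$ cannot be dropped from case (i).

**Theorem 3 (One input and three states).** *Let $m=1$, $n=3$ and $f(x^0)=0$, and let the linear approximation at $x^0$ be controllable. If (1) is approximately linearizable near $x^0$, then it is linearizable near $x^0$.*

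*Proof.* See Section VI-B. ∎

**Example 2.** The system $\dot z_1=z_2+s^2$, $\dot z_2=s$, $\dot s=u$ is nowhere linearizable. By Theorems 1 and 3, it is approximately linearizable near a point exactly when $(z_2,s)\ne(0,0)$ there.

### B. Conditioning of the transformation

For a transformation $\tau$ on $\mathcal D$, define its condition number by
$$\kappa(\tau)=\sup_{\mathcal D}\|D\tau\|\cdot\sup_{\mathcal D}\|(D\tau)^{-1}\| .$$
The next result is close in spirit to [10]. It needs no regularity assumption on the distributions $G_k$ for $k\ge1$.

**Theorem 4 (Bounded condition number).** *Let $(f_k,g_k)$ converge uniformly to $(f,g)$ on a closed ball $\mathcal D$. Suppose that these systems are linearizable on $\mathcal D$ by transformations $\tau_k$ with $\sup_k\kappa(\tau_k)<\infty$. Then (1) is linearizable near every interior point of $\mathcal D$.*

*Proof.* See Section VI-C. ∎

### C. Noisy data

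Consider a finite or infinite dataset $\{(x_i,u_i,v_i)\}$, with $x_i$ in a closed ball $\mathcal D$ centered at $x^0$, $|u_i|\le1$, and
$$|v_i-f(x_i)-g(x_i)u_i|\le d .$$
A model $(\tilde f,\tilde g)$ *fits with tolerance* $\bar d$ if it satisfies these inequalities with $\bar d$ in place of $d$.

**Corollary 1.** *Let the hypotheses of Theorem 1 hold. Suppose that $G_0$ is involutive near $x^0$ but (1) is not linearizable near $x^0$. Then there is a ball $\mathcal D$ with the following properties.*

*(i) For any $\bar d>d\ge0$, a single model, linearizable on $\mathcal D$, fits every such dataset with tolerance $\bar d$.*

*(ii) For every $\bar\kappa$ there is $\bar d>0$ such that, if $d\le\bar d$ and the pairs $(x_i,u_i)$ are dense in $\mathcal D\times\{|u|\le1\}$, no model linearizable on $\mathcal D$ with $\kappa(\tau)\le\bar\kappa$ fits with tolerance $\bar d$.*

*Proof.* For (i), apply Theorem 1 with $\varepsilon=\bar d-d$. In (ii), any fitting model is within $O(\bar d)$ of $(f,g)$ on $\mathcal D$. If the claim failed for a sequence $\bar d\to0$, Theorem 4 would make (1) linearizable near $x^0$. ∎

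**Remark 2 (Large dictionaries).** The functions $\tau,\delta,\gamma$ furnished by Theorem 1 can be approximated in $C^1$ by polynomials. With polynomial dictionaries of growing degree, the residual of (2), multiplied by $(D\tau)^{-1}$, can therefore be made uniformly small for bounded $u$, with $\tau$ injective and $\gamma$ nonsingular. This holds on all of $\mathcal D$, so validation on fresh samples does not reveal that the plant is not linearizable. What does reveal it is the divergence of $\kappa(\tau)$. We make no claim that these ill-conditioned transformations yield useful controllers.

## V. Concluding remarks

Under the hypotheses of Theorem 1, involutivity of the input distribution is the only classical condition for feedback linearization that survives uniform limits. Learning a linearization from noisy data thus requires prior information beyond invertibility of the transformation. A bound on its condition number restores all the classical conditions.

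Three questions remain open. They concern equilibria of single-input systems with $n\ge4$, equilibria with $\operatorname{rank}[B\ \ AB]<2m$, and the rate at which $\kappa(\tau)$ must grow as the error in (3) decreases.

## VI. Appendix

### A. Proof of Theorem 1(ii) for $m=1$

*The case $N\ge3$.* Write $y=z_1$, $\xi=z_2$, $\zeta=z_3$ and $d=N-1$. With $F$ modified as in Section III-D, apply Lemma 3 with $I=\mathbb R$, $j=1$ and $a=0$. This reduces the problem to $\dot y=p(\xi)>0$.

On a given compact set, perturb this equation to $\dot y=v:=p(\xi)+\varepsilon\zeta>0$. Then $(y,v,v')$, with $v'=(\xi,z_4,\dots,z_N)$, are coordinates.

Choose a periodic curve $b(\theta)\in\mathbb R^d$ with mean zero and $\det[b,b',\dots,b^{(d-1)}]\ne0$ everywhere.

- For even $d$, take $b=(\cos j\theta,\sin j\theta)_{1\le j\le d/2}$.
- For odd $d$, let $b_0=(1,(\cos j\theta,\sin j\theta)_{1\le j\le(d-1)/2})$. Obtain $b(\theta)$ by rotating the first two components of $b_0(k\theta)$ through the angle $\theta$. For a large integer $k$, the mean is zero and the determinant is $k^{d(d-1)/2}(C+O(1/k))$ with $C\neq0$.

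Define $c(\theta)$ by $c^\top b^{(j)}=0$ for $j\le d-2$ and $c^\top b^{(d-1)}=1$. Differentiation gives
$$c^{(i)\top}b^{(j)}=\begin{cases}0,&i+j\le d-2,\\(-1)^i,&i+j=d-1.\end{cases} \tag{11}$$

The function $W(w)=\langle e^{c^\top w}\rangle$ on $\mathbb R^d$ is convex, and it is unbounded along the ray through $c(0)$. Its derivative along that ray is therefore eventually positive. Let $w'$ be the component of $w$ orthogonal to the ray. Then $(W,w')$ are coordinates near any sufficiently distant compact segment of the ray.

For large $M$ and small $\varepsilon'$, the equations $W(w)=M/v$ and $w'=\varepsilon'v'$ thus define new coordinates near our compact set. After dividing $y$ by $M$, the system reads
$$\dot y=1/W(w),\qquad \dot w=P(y,w,s).$$
We extend $P$ with compact support.

Put $Q=\langle bb^\top\rangle$, which is positive definite. With $\theta=\theta_y$, define
$$\mu=W\,b^\top Q^{-1}P+Ks,\qquad V=e^{-c^\top w}\,(1,\ b\mu),$$
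where $K$ is so large that $\partial_s\mu\ge1$. By (5), $\bar V=(1/W,P)$.

For $V^\ell$, set $\eta_j=c^{(j)}(y/\ell)^\top w$. By (11), $(y,\eta_0,\dots,\eta_{d-1})$ are coordinates, and
$$\dot y=e^{-\eta_0},\qquad \dot\eta_j=e^{-\eta_0}\eta_{j+1}/\ell\quad(j\le d-2),$$
$$\dot\eta_{d-1}=e^{-\eta_0}\big(\eta_d/\ell+(-1)^{d-1}\mu\big).$$
Hence $\tau=(y,\dot y,\dots,y^{(d+1)})$ is triangular in $(y,\eta_0,\dots,\eta_{d-1},s)$, with nonvanishing diagonal derivatives. It is injective and satisfies (2). Lemma 2 concludes this case.

*The case $N=2$.* Choose linear coordinates with $F(0)=(1,0)$, and let $b=(\sin\theta,\cos\theta)^\top$. Choose a periodic $\varphi\ge0$, supported in $(\pi/2,2\pi)$ modulo $2\pi$, with $\langle\varphi b\rangle=0$ and $Q=\langle\varphi bb^\top\rangle$ positive definite. With $\theta=\theta_1$, put
$$\nu=\varphi\Big[b^\top Q^{-1}\begin{pmatrix}1/F_1-1\\F_2/F_1\end{pmatrix}+Ks\Big],\qquad V=\frac{(1,\ \nu\cos\theta)}{1+\nu\sin\theta}.$$
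Take $K$ large, and then a small open box around the origin on which $\partial_s\nu\ge0$, $|\nu|<1$ and $|z_2|<1$. By (5), $\bar V=F$ on this box.

Given $\ell$, choose $M>e^{2/\ell}$ and a function $a$ with the following properties:

- $a(\theta+2\pi)=Ma(\theta)$;
- $a=\sin\theta$ near $0$, and $a=M\sin\theta$ on $[\pi/2,2\pi]$;
- $a>0$ and $(a'/a)'<0$ on $(0,\pi/2]$.

To construct $a$, prescribe $a'/a$ with negative derivative and equal to $\cot\theta$ near both ends of $(0,\pi/2]$. The integral $\log M=\int_0^{\pi/2}(a'/a-\cot\theta)\,d\theta$ can be made arbitrarily large.

The curve $(a,a')$ turns strictly monotonically about the origin, once per period, and is multiplied by $M$ at each turn. Therefore
$$(h,p)=e^{z_2/\ell}\big(\ell\,a(z_1/\ell),\ a'(z_1/\ell)\big)$$
is a coordinate transformation on $|z_2|<1$.

Along $V^\ell$, direct substitution gives $\dot h=p$. Write $\dot p=\lambda(z,s)$. Where $\varphi\ne0$, the derivative $\partial_s\lambda$ is a positive multiple of $\partial_s\nu/(1+\nu\sin\theta)^2$. Elsewhere it is zero. After adding $\varepsilon s$ to $\dot p$, the system is linearized by $\tau=(h,p,\lambda+\varepsilon s)$. So $V^\ell$ is approximable, and Lemma 2 applies. ∎

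### B. Proof of Theorem 3

Bring the system to the form (4) with $F=(z_2+O(|(z,s)|^2),\,s)$. This requires only a linear change of $z$ and taking $\dot z_2$ as the variable $s$. After a dilation, $F$ is as $C^2$-close as we wish to $(z_2,s)$ on $[-10,10]^2\times[-2,2]$. On this box the system is a uniform limit of linearizable systems $(f_k,g_k)$. In this proof, $F_s$ denotes the planar field $F(\cdot,s)$.

Normalize the $s$-components of $f_k$ and $g_k$ to $0$ and $1$ by feedback. The flow of $g_k$ maps $\Omega=(-9,9)^2$, in the plane $s=0$, into the plane at height $s$, for $|s|\le1$. These maps tend uniformly to the identity. Let $Y_s$ be the pullback of $f_k$ by this map; we suppress the index $k$. By Gronwall's inequality, the flow of $Y_s$ converges to that of $F_s$.

The first two linearizing coordinates are constant along $g_k$. They restrict to a local diffeomorphism $(h,p)$ on $\Omega$, and
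$$L_{Y_s}h=p,\qquad L_{Y_s}p=\lambda_s,\qquad \partial_s\lambda_s\ne0. \tag{12}$$
In particular, $Y_1$ and $Y_{-1}$ are parallel exactly where $p=0$. The fields $F_1$ and $F_{-1}$ are parallel along a graph $\Sigma$ that is $C^1$-close to $\{z_2=0\}$. Let $\Omega_0=(-1,1)^2\setminus\Sigma$.

*Step 1: on each compact subset of $\Omega_0$, $p\ne0$ for large $k$.* Otherwise, along a subsequence, zeros $z^k$ of $p$ converge to some $z^*\in\Omega_0$.

The orbit of $F_1$ through $z^*$ is close to a parabola $z_1=c+z_2^2/2$. An orbit of $F_{-1}$ close to $z_1=c+4-z_2^2/2$ crosses it transversally near $z_2=\pm2$. Together they form a closed trajectory.

For large $k$, take the corresponding arc of $Y_1$ through $z^k$ and a corresponding arc of $Y_{-1}$. By Sard's theorem, the second can be chosen transversal to the first. The arcs meet near both crossing points and nowhere else. Follow the second arc from its middle, in both directions, until it first meets the other. This yields a simple closed trajectory through $z^k$, with two corners at which $p\ne0$.

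Each of its two arcs contains a zero of $p$ near $\Sigma$. Indeed, on $\Sigma$ the limit arc has a quadratic tangency with the other field. So, arbitrarily near the tangency, an orbit of that field passes from one side of the arc to the other and back. This persists for large $k$, and it forces $\det[Y_1,Y_{-1}]$ to vanish on the arc. Counting $z^k$, the closed trajectory contains at least three zeros of $p$.

By (12), its image in the $(h,p)$-plane has the nonzero velocity $(p,\lambda_{\pm1})$. This vector is vertical exactly at the zeros of $p$, and it crosses the vertical clockwise each time. It does not cross the vertical at a corner. The number of zeros is therefore twice the absolute value of the rotation index.

That index is $\pm1$, by Hopf's theorem of turning tangents and because $D(h,p):\Omega\to GL_2$ is homotopic to a constant. Thus there are exactly two zeros, a contradiction.

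*Step 2.* Fix $|s|\le1/2$, and write $F_s=\alpha F_1+\beta F_{-1}$ on $\Omega_0$. *We claim that $\alpha+\beta=1$ wherever $\alpha,\beta>0$.*

Take a small disc around such a point $z^*$, on which $p\neq0$ for large $k$. Follow $Y_s$ from $z^*$ for a small time $t$. Transversal intersections of the limit orbits persist. So the endpoint is also reached by following $Y_1$ and then $Y_{-1}$, or $Y_{-1}$ and then $Y_1$. As $k\to\infty$, both travel times are
$$(\alpha+\beta)t+O(t^2)+o(1).$$

By (12), the three fields are pairwise transversal in the disc, and $Y_{\pm1}$ point to opposite sides of $Y_s$. By Poincaré–Bendixson theory, orbits of two transversal fields in a disc meet at most once. The two broken paths therefore bound triangles on opposite sides of the $Y_s$-arc.

The form $dh/p$ measures time along all three fields, and its differential $p^{-2}dh\wedge dp$ never vanishes. By Stokes' theorem, one broken path takes longer than $t$ and the other takes less. Letting $k\to\infty$ and then $t\to0$ proves the claim.

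*Step 3.* Comparing second components gives $\alpha-\beta=s$. At a point with $\alpha+\beta=1$, both coefficients are therefore positive. By Step 2, the set of such points is open, and it is also closed in $\Omega_0$.

This set contains $(0,\pm\frac12)$, because there $\alpha$ and $\beta$ are close to $(1+s)/2$ and $(1-s)/2$. Hence it contains both components of $\Omega_0$. By continuity, $F$ is affine in $s$ near the origin. Thus $[g,[f,g]]=0$ and $G_1$ is involutive. Together with controllability, this gives linearizability. ∎

### C. Proof of Theorem 4

Pass to a subsequence with fixed chain lengths $r_i$. Multiply (2) by a constant so that $\|(D\tau_k)^{-1}\|\le1$ and $\|D\tau_k\|\le\bar\kappa$.

The first coordinate of each chain may be shifted by a constant. The other coordinates are derivatives along $f_k$ of their predecessors, so they are bounded. By the Arzelà–Ascoli theorem, we may assume that $\tau_k\to\tau$ uniformly and $D\tau_k\to D\tau$ weakly-$*$.

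Let $x$ be at distance $\rho$ from $\partial\mathcal D$. Lifting line segments shows that $\tau_k(\mathcal D)$ contains the open ball of radius $\rho$ about $\tau_k(x)$, and that $\tau_k^{-1}$ is $1$-Lipschitz on it. Hence $\tau$ is locally bi-Lipschitz in the interior of $\mathcal D$, with $\|(D\tau)^{-1}\|\le1$ almost everywhere.

Let $\tau^{i,j}$, for $0\le j<r_i$, be the coordinate of chain $i$ that lies $j$ places before its last one. Passing to the limit in (2) gives, almost everywhere,
$$L_f\tau^{i,j}=\tau^{i,j-1},\qquad L_g\tau^{i,j}=0\qquad(j\ge1).$$
Let $\gamma$ be the matrix with rows $\gamma_i=L_g\tau^{i,0}$. These are the only nonzero rows of $D\tau\,g$, so $\gamma^{-1}$ is locally essentially bounded.

For smooth vector fields, the identity $L_{[X,Y]}=L_XL_Y-L_YL_X$ holds for generalized functions. Induction on $l$ therefore gives
$$L_{\operatorname{ad}_f^lg}\,\tau^{i,j}=\begin{cases}0,&j>l,\\(-1)^l\gamma_i,&j=l.\end{cases} \tag{13}$$

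Put $C_l=[g,\operatorname{ad}_fg,\dots,\operatorname{ad}_f^lg]$. By (13), the rows of $D\tau\,C_l$ with $j>l$ vanish. The remaining $n_l=\sum_i\min(r_i,l+1)$ rows form a bounded block triangular matrix. Its diagonal blocks have locally bounded right inverses.

So, almost everywhere, $C_l$ has rank $n_l$ and its $n_l$-th singular value is locally bounded away from zero. By continuity, $G_l$ has rank $n_l$ everywhere in the interior of $\mathcal D$. In particular, $G_{n-1}$ has rank $n$.

By a dimension count, $G_l$ is almost everywhere the common kernel of the differentials $d\tau^{i,j}$ with $j>l$. A bracket of two generators of $G_l$ also annihilates these functions. It therefore lies in $G_l$ almost everywhere, and hence everywhere. The criterion of Section II-A gives the result. ∎
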